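# A cutting-plane subgradient extragradient method for pseudomonotone equilibrium and common fixed point problems, with a linear rate in finite dimensions under a Hölder error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the viscosity solution $\bar x=P_{Sol}\phi(\bar x)$ in a real Hilbert space. Here $\phi$ is a contraction, and $Sol\neq\emptyset$ is the set of common solutions of a pseudomonotone equilibrium problem and countably many multivalued demicontractive fixed point problems. The inertial method of Jolaoso and Aphane cannot converge linearly to $\bar x$ unless $\phi(\bar x)=\bar x$. We replace its inertial step by a cutting-plane extrapolation and add a rule for selecting the output.

Under the usual Lipschitz-like, weak continuity, demiclosedness and endpoint assumptions, with demicontractive constants bounded away from 1, the outputs converge strongly to $\bar x$ and satisfy a nonasymptotic estimate. In dimension $d<\infty$, their residuals decrease linearly. If a Hölder error bound with exponent $\theta$ also holds, the distance to $\bar x$ after $n$ iterations is $O(e^{-\theta n/(128d)})$. This covers semialgebraic problems with finitely many mappings. The method needs none of the constants in these assumptions. For $d\ge2$, no deterministic method improves the exponent, uniformly over the class, by more than an absolute factor. The rates count evaluations of the data, not arithmetic operations.

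**MSC:** 65K15; 47J25; 90C33; 90C60

**Keywords:** Extragradient method; Equilibrium problems; Common fixed point; Cutting planes; Linear convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ be a bifunction with $f(x,x)=0$. The equilibrium problem (EP) asks for $x^*\in C$ such that

$$f(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $EP(f)$. Variational inequalities, convex programs and Nash games all take this form [5]. Further constraints are often described by the fixed point sets $F(S_i)$ of mappings $S_i$, which leads to the set

$$Sol=EP(f)\cap\bigcap_{i\ge1}F(S_i).$$

Following Moudafi [19], one singles out an element of $Sol$ by means of a contraction $\phi$. The *viscosity solution* is the point $\bar x\in Sol$ for which

$$\langle\bar x-\phi(\bar x),p-\bar x\rangle\ge0\quad\forall p\in Sol.\tag{1.2}$$

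For $\phi=0$, it is the solution of least norm.

Quoc et al. [23] extended the extragradient method to pseudomonotone bifunctions. Using an idea of Censor et al. [9], Hieu [13] moved the second subproblem to a half-space and obtained strong convergence through a Halpern step. Yang and Liu [28] added a self-adaptive stepsize and a quasi-nonexpansive constraint. Jolaoso and Aphane [15] then treated countably many multivalued demicontractive mappings by the scheme

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=\text{the subgradient extragradient step from }w_n,\\ u_n=\beta_{n,0}z_n+\sum_{i=1}^n\beta_{n,i}v_{n,i},\quad v_{n,i}\in S_iz_n,\\ x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)u_n,\end{cases}\tag{1.3}$$

where $\delta_n\to0$, $\sum\delta_n=\infty$ and $\alpha_n\|x_n-x_{n-1}\|=o(\delta_n)$. Their main result [15, Theorem 3.7] is that $x_n\to\bar x$, with no rate. In fact, the errors of (1.3) are not even summable when $\phi(\bar x)\ne\bar x$; see Proposition 4.2.

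Strong convergence is also known without monotonicity or Lipschitz-like conditions [10]. The available linear rates need much more:

- Hieu et al. [14] and Shehu et al. [26] assume strong pseudomonotonicity, so that the solution is unique.
- Fixed point iterations converge linearly under linear regularity [4] and at polynomial rates under Hölder regularity [7], but their limit is not prescribed.
- For a prescribed limit, Barros et al. [2] give sublinear rates for Halpern iterations under Hölder error bounds. Samadi and Yousefian [25] give rates for monotone bilevel variational inequalities, which become linear under weak sharpness.

Cutting-plane methods [16, 21, 22] are another source of linear rates. They apply to monotone variational inequalities [18, 20]. Anagnostides et al. [1] combined the ellipsoid method with an extragradient step to find approximate solutions of variational inequalities under the Minty condition. These results concern problems with one level. In (1.2), the feasible set is known only implicitly and may have empty interior. A cut involving $\phi$ may remove $\bar x$, and there is no objective function with which to compare trial points.

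In this paper, we overcome these difficulties and strengthen the conclusion of [15, Theorem 3.7] for a modified algorithm. Under assumptions (A1)–(A5) below, the algorithm converges strongly to the same point $\bar x$ in every Hilbert space. In finite dimensions it converges linearly under any Hölder error bound, and its exponent has the optimal order. To our knowledge, no linear rate for (1.2) was previously known under these assumptions.

Section 2 collects the assumptions and tools. Section 3 contains the algorithm and its analysis. Section 4 gives an example and two lower bounds. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Linear convergence means R-linear convergence.

## 2 Preliminaries

Let $d=\dim H\in\{1,2,\dots,\infty\}$, with the convention $1/\infty=0$. Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, and let $\mathcal H$ be the Hausdorff metric on it.

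**Definition 2.1** The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. For $S:H\to CB(H)$ with $F(S)=\{p:p\in Sp\}\neq\emptyset$, we say that

(i) $S$ is *$\kappa$-demicontractive*, $0\le\kappa<1$, if $\mathcal H(Sx,Sp)^2\le\|x-p\|^2+\kappa\operatorname{dist}(x,Sx)^2$ for all $x\in H$ and $p\in F(S)$;

(ii) $S$ satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in F(S)$;

(iii) $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup z$ and $\operatorname{dist}(x_k,Sx_k)\to0$ imply $z\in F(S)$.

Throughout, $f:H\times H\to\mathbb R$, $Sol\ne\emptyset$, and $\phi:H\to H$ is a contraction with coefficient $\tau\in[0,1)$. We assume the following.

- **(A1)** $f(x,x)=0$ for $x\in H$, and $f(y,p)\le0$ for $y\in C$, $p\in Sol$.
- **(A2)** If $y_k\in C$, $y_k\rightharpoonup z$ and $\liminf_k f(y_k,y)\ge0$ for every $y\in C$, then $z\in EP(f)$.
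- **(A3)** $f(x,\cdot)$ is convex and continuous for every $x\in H$.
- **(A4)** There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
- **(A5)** Each $S_i:H\to CB(H)$ is $\kappa_i$-demicontractive and satisfies the endpoint condition, each $I-S_i$ is demiclosed at zero, and $\sum_i2^{-i}/(1-\kappa_i)<\infty$.

A finite family is completed by identity mappings.

**Remark 2.2** The inequality in (A1) follows from pseudomonotonicity. The series in (A5) converges if $\sup_i\kappa_i<1$, as in [15]. Condition (A2) holds if each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$, so continuity suffices when $d<\infty$.

We have made explicit two requirements that are implicit in [15]. The proof there passes to the limit in $f(\cdot,y)$ along a weakly convergent subsequence, so its continuity hypothesis has to be read in the weak sense. It also uses $f$, (A3) and (A4) at points outside $C$.

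If $p\in F(S_i)$ and $v\in S_ix$, then (A5) gives $\|v-p\|^2\le\|x-p\|^2+\kappa_i\|x-v\|^2$. Equivalently,

$$2\langle x-v,x-p\rangle\ge(1-\kappa_i)\|x-v\|^2.\tag{2.1}$$

**Lemma 2.3** (see [3]) *Let $\psi:H\to\mathbb R$ be convex and continuous, let $Q$ be nonempty, closed and convex, and let $\lambda>0$, $w\in H$. Then $\lambda\psi+\frac12\|w-\cdot\|^2$ has a unique minimizer $y$ on $Q$. There is $\eta\in\partial\psi(y)$ with $w-\lambda\eta-y\in N_Q(y)$, and*

$$\lambda(\psi(v)-\psi(y))\ge\langle w-y,v-y\rangle\quad\forall v\in Q.\tag{2.2}$$

**Lemma 2.4** (Grünbaum's inequality; [17, Lemma 5.12]) *For a probability measure with a log-concave density on a Euclidean space, every closed half-space containing the barycentre has measure at least $1/e$.*

**Lemma 2.5** ([27]) *If $(Z_1,\dots,Z_N)$ is a centred Gaussian vector and $t>0$, then $\mathbb P(\max_j|Z_j|\le t)\ge\prod_j\mathbb P(|Z_j|\le t)$.*

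We measure the violation of the constraints by the *residual*

$$r(x)=\|x-Jx\|+\sum_{i\ge1}2^{-i}\min\{1,\operatorname{dist}(x,S_ix)\},$$

where $Jx=\arg\min\{f(x,y)+\frac12\|x-y\|^2:y\in C\}$. It vanishes on $Sol$.

**Lemma 2.6** *The set $Sol$ is closed and convex. If $x_k\rightharpoonup z$ and $r(x_k)\to0$, then $z\in Sol$.*

*Proof* The set $M_f=\{p\in C:f(y,p)\le0\ \forall y\in C\}$ is closed and convex. Let $p\in M_f$, $y\in C$ and $y_t=p+t(y-p)$ with $0<t<1$. By (A3), and by (A4) for the triple $(p,y_t,p)$,

$$tf(p,y)\ge f(p,y_t)\ge-(c_1+c_2)t^2\|y-p\|^2.$$

Dividing by $t$ and letting $t\to0$ shows that $M_f\subset EP(f)$. Hence $Sol=M_f\cap\bigcap_iF(S_i)$ by (A1).

A point $p$ lies in $F(S_i)$ exactly when (2.1) holds for all $x$ and all $v\in S_ix$; for the converse, take $x=p$. So each $F(S_i)$ is closed and convex, which proves the first assertion.

For the second, demiclosedness gives $z\in\bigcap_iF(S_i)$. Put $y_k=Jx_k$, so that $y_k\rightharpoonup z$. Let $y\in C$, $0<t<1$ and $v=y_k+t(y-y_k)$. By (A3), (A4) and (2.2),

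$$tf(y_k,y)\ge f(y_k,v)\ge t\langle x_k-y_k,y-y_k\rangle-c_1\|x_k-y_k\|^2-c_2t^2\|y-y_k\|^2.$$

Divide by $t$, let $k\to\infty$, and then let $t\to0$. This gives $\liminf_kf(y_k,y)\ge0$, and (A2) applies. □

It follows that the contraction $P_{Sol}\phi$ has a unique fixed point $\bar x$, which is the solution of (1.2). Put

$$G=I-\phi,\qquad a=\frac{1-\tau}{8},\qquad b=\|G\bar x\|,$$

and define, for $t>0$,

$$\Omega(t)=\sup_{x\in H}\Big\{-\langle G\bar x,x-\bar x\rangle-a\|x-\bar x\|^2-\frac{r(x)^2}{t}\Big\}.\tag{2.3}$$

We say that a *Hölder error bound* holds, with $\theta\in(0,1]$ and $M>0$, if

$$\operatorname{dist}(x,Sol)\le M\,r(x)^\theta\quad\text{whenever }\|x-\bar x\|\le b/a.\tag{EB}$$

This condition is assumed only where it is mentioned.

**Lemma 2.7** *We have $0\le\Omega\le b^2/(4a)$, and $\Omega(t)\to0$ as $t\to0$. Under (EB), $\Omega(t)\le(1+b^2M^2)\,t^{\theta/(2-\theta)}$.*

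*Proof* The expression in (2.3) vanishes at $\bar x$ and is at most $b\|x-\bar x\|-a\|x-\bar x\|^2$. This gives the first bounds. It also shows that the expression is positive only if $\|x-\bar x\|\le b/a$ and $r(x)^2\le tb^2/(4a)$.

Suppose that the expression exceeds some $\varepsilon>0$ at pairs $(x_k,t_k)$ with $t_k\to0$. Then $\{x_k\}$ is bounded and $r(x_k)\to0$. By Lemma 2.6, it has a weak cluster point $z\in Sol$. This point satisfies $\langle G\bar x,z-\bar x\rangle\le-\varepsilon$, contrary to (1.2).

Now assume (EB). For $\|x-\bar x\|\le b/a$, (1.2) gives

$$-\langle G\bar x,x-\bar x\rangle\le-\langle G\bar x,x-P_{Sol}x\rangle\le bMr(x)^\theta.$$

The quantity $bMs^\theta-s^2/t$ is positive only for $s<(bMt)^{1/(2-\theta)}$. Hence $\Omega(t)\le(bM)^{2/(2-\theta)}t^{\theta/(2-\theta)}$, which implies the claim. □

## 3 Main results

We first describe the extrapolation. Let $V$ be a Hilbert space, and let $(\zeta_1,g_1),\dots,(\zeta_j,g_j)\in V\times V$. Choose a finite-dimensional subspace $E\subset V$ containing $g_1,\dots,g_j$, and let $\gamma$ be the standard Gaussian measure on $E\times\mathbb R$. Set

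$$\Gamma_j=\{(\xi,t)\in E\times(0,\infty):\langle g_i,\xi-t\zeta_i\rangle\le0\ \ \forall i\le j\},\qquad \zeta_{j+1}=\frac{\int_{\Gamma_j}\xi\,d\gamma}{\int_{\Gamma_j}t\,d\gamma}.\tag{3.1}$$

We call $\zeta_{j+1}$ the *Gaussian centre* of these pairs. For $j=0$ it is $\zeta_1=0$. Neither $\gamma(\Gamma_j)$ nor $\zeta_{j+1}$ depends on $E$, because additional coordinates are independent and have mean zero.

This rule is a homogeneous Gaussian form of the centre of gravity method [16, 22]. It corresponds to the Bayes point of learning theory [12], which was analysed through Grünbaum's inequality in [11].

The algorithm runs in stages $k=1,2,\dots$. Its parameters satisfy the following conditions.

- **(C1)** $x_0\in H$, $\lambda_1>0$ and $\mu\in(0,1)$.
- **(C2)** $\delta_k\in(0,1)$ and $\delta_k\to0$.
- **(C3)** $V_k$ is a closed subspace of $H$ of dimension $d_k\in\{1,2,\dots,\infty\}$, and $\epsilon_k^2=o(\delta_k)$, where
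$$\epsilon_k=2^{-k/2}e^{-2^k/(8d_k)}+\operatorname{dist}(\bar x-x_0,V_k).$$

The *standard choice* is

$$V_k=H,\qquad\delta_k=2^{-k/2}e^{-2^k/(8d)}.\tag{3.2}$$

It gives $\epsilon_k=\delta_k$, so it satisfies (C2) and (C3). It uses no information about the problem except $d$.

---

**Algorithm 3.1: Self-adaptive cutting-plane subgradient extragradient method**

**Step 0.** Set $\lambda=\lambda_1$ and $k=1$. In stage $k$, carry out Steps 1–3 for $j=1,\dots,2^k$, and then Step 4.

**Step 1.** Let $\zeta_j$ be the Gaussian centre of the pairs $(\zeta_i,P_{V_k}g_i)$, $i<j$, of the current stage. Put $w_j=x_0+\zeta_j$.

**Step 2.** Compute

$$y_j=\arg\min\{\lambda f(w_j,y)+\tfrac12\|w_j-y\|^2:y\in C\}.$$

Choose $\eta_j\in\partial f(w_j,\cdot)(y_j)$ with $w_j-\lambda\eta_j-y_j\in N_C(y_j)$. Put $T_j=\{v:\langle w_j-\lambda\eta_j-y_j,v-y_j\rangle\le0\}$ and compute

$$z_j=\arg\min\{\lambda f(y_j,y)+\tfrac12\|w_j-y\|^2:y\in T_j\}.$$

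If the inequality

$$2\lambda\,[f(w_j,z_j)-f(w_j,y_j)-f(y_j,z_j)]\le\mu(\|w_j-y_j\|^2+\|y_j-z_j\|^2)\tag{3.3}$$

fails, halve $\lambda$ and repeat Step 2. The value of $\lambda$ is never reset.

**Step 3.** For $i\le n_k=\lceil\log_2(1/\delta_k)\rceil$, choose any $v_{j,i}\in S_iw_j$. Put

$$h_j=w_j-z_j+\sum_{i\le n_k}2^{-i}(w_j-v_{j,i}),\qquad g_j=h_j+\delta_kGw_j,$$

$$\rho_j=\|w_j-y_j\|+\|y_j-z_j\|+\sum_{i\le n_k}2^{-i}\|w_j-v_{j,i}\|.$$

**Step 4.** For $j,l\le2^k$, put

$$A_{jl}=\tfrac12\langle Gw_j+Gw_l,w_j-w_l\rangle+\frac{\rho_j^2-\rho_l^2}{\delta_k}.$$

Choose $j^*$ minimizing $\max_lA_{jl}$, and output $x_k=w_{j^*}$. Begin stage $k+1$.

---

**Remark 3.2** An *iteration* is one pass through Steps 1–3. Apart from the finitely many repetitions counted in Lemma 3.3, it solves two strongly convex subproblems, as (1.3) does.

Our results concern the outputs $x_k$, not all the trial points $w_j$. For $n\ge2$, let $\hat x_n$ be the latest output after $n$ iterations. Stage $k$ ends at iteration $2^{k+1}-2$, so

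$$\hat x_n=x_k\quad\text{for some }k\text{ with }2^k>n/4.\tag{3.4}$$

Set

$$\lambda_*=\min\Big\{\lambda_1,\frac{\mu}{4\max\{c_1,c_2\}}\Big\},\qquad L=\max\Big\{\frac1{\lambda_*},\ \frac4{1-\mu}+2\sum_{i\ge1}\frac{2^{-i}}{1-\kappa_i}\Big\}.$$

**Lemma 3.3** *The stepsize is halved at most $\log_2(\lambda_1/\lambda_*)$ times in the whole run. For any trial point $w_j$ of stage $k$,*

$$\|h_j\|\le\rho_j,\qquad\rho_j^2\le L\langle h_j,w_j-\bar x\rangle,\qquad r(w_j)\le L\rho_j+\delta_k.\tag{3.5}$$

*Proof* By (A4), inequality (3.3) holds whenever $2\lambda\max\{c_1,c_2\}\le\mu$. Hence $\lambda\ge\lambda_*$ at all times, which bounds the number of halvings.

We omit the index $j$. The first inequality in (3.5) is the triangle inequality.

For the second, we use the standard extragradient computation [13]. Since $\bar x\in C\subset T$, inequality (2.2) and (A1) give

$$-\lambda f(y,z)\ge\langle w-z,\bar x-z\rangle.$$

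Since $z\in T$,

$$\lambda(f(w,z)-f(w,y))\ge\lambda\langle\eta,z-y\rangle\ge\langle w-y,z-y\rangle.$$

Put $R=\|w-y\|^2+\|y-z\|^2$. Adding these inequalities and using (3.3), we obtain

$$\frac\mu2R\ge\|w-z\|^2-\langle w-z,w-\bar x\rangle+\frac12(R-\|w-z\|^2).$$

Thus $2\langle w-z,w-\bar x\rangle\ge(1-\mu)R$. Together with (2.1), this yields

$$2\langle h,w-\bar x\rangle\ge(1-\mu)R+\sum_{i\le n_k}2^{-i}(1-\kappa_i)\|w-v_i\|^2.$$

By the Cauchy–Schwarz inequality, $\rho^2$ is at most the right-hand side multiplied by $\frac2{1-\mu}+\sum_i\frac{2^{-i}}{1-\kappa_i}$. This proves the second inequality.

For the third, put $\alpha=w-y$ and $\beta=w-Jw$. Apply (2.2) at $y$ with $v=Jw$, and at $Jw$ with $v=y$. The two inequalities give $\langle\alpha/\lambda-\beta,\alpha-\beta\rangle\le0$. Therefore

$$(\|\beta\|-\|\alpha\|)(\|\beta\|-\|\alpha\|/\lambda)\le0,$$

and so $\|\beta\|\le\max\{1,1/\lambda\}\|\alpha\|\le L\|\alpha\|$. Finally, the terms of $r(w)$ with $i>n_k$ sum to at most $2^{-n_k}\le\delta_k$. □

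The next lemma shows that some cut fails to exclude a given point by more than a small margin. It does not require any cut to keep that point. A different bound that interpolates between the subgradient and cutting-plane regimes was obtained for convex problems by Rodomanov and Nesterov [24].

**Lemma 3.4** *Let $\dim V=d'\in\{1,2,\dots,\infty\}$, and let $\zeta_1,\zeta_2,\dots$ be generated by (3.1) from arbitrary vectors $g_j\in V$. Then every $\zeta_j$ is well defined. If $p\in V$, $D\ge1+\|p\|$ and $e^{N/5}>12D$, then some $l\le N$ satisfies*

$$\langle g_l,\zeta_l-p\rangle\le16D\,N^{-1/2}e^{-N/(8d')}\|g_l\|.\tag{3.6}$$

*Proof* We have $\gamma(\Gamma_0)=1/2$. Suppose that $\gamma(\Gamma_{j-1})>0$. The normalized restriction of $\gamma$ to the convex set $\Gamma_{j-1}$ is log-concave, and its barycentre satisfies $\xi-t\zeta_j=0$. If $g_j=0$, then $\Gamma_j=\Gamma_{j-1}$. Otherwise, Lemma 2.4 applied to both sides of the new cut gives

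$$e^{-1}\gamma(\Gamma_{j-1})\le\gamma(\Gamma_j)\le(1-e^{-1})\gamma(\Gamma_{j-1}).\tag{3.7}$$

So all the centres are well defined.

Suppose that (3.6) fails for every $l\le N$. Then all these $g_l$ are nonzero, and we may assume that $\|g_l\|=1$. Let $E$ be their span and $\gamma_E$ its standard Gaussian measure. Put

$$u=e^{-N/(8d')},\qquad t_0=\frac{\sqrt N}{8D},\qquad Z=\{\xi\in E:|\langle g_l,\xi\rangle|\le2\ \ \forall l\le N\}.$$

For $t\in[t_0,2t_0]$ and $\xi\in tP_Ep+uZ$, we have

$$\langle g_l,\xi-t\zeta_l\rangle\le-t\langle g_l,\zeta_l-p\rangle+2u\le-16Dt_0N^{-1/2}u+2u=0.$$

Hence all such pairs $(\xi,t)$ belong to $\Gamma_N$.

We estimate the measure of this set of pairs. Lemma 2.5 gives $\gamma_E(Z)\ge0.95^N$. Since $u\le1$, a change of variables gives

$$\gamma_E(uZ)\ge u^{\dim E}\gamma_E(Z)\ge e^{-N/8}\,0.95^N.$$

Since $uZ$ is symmetric, every $v\in E$ satisfies

$$\gamma_E(v+uZ)=e^{-\|v\|^2/2}\int_{uZ}\cosh\langle v,\xi\rangle\,d\gamma_E\ge e^{-\|v\|^2/2}\gamma_E(uZ).$$

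For $t\in[t_0,2t_0]$, both $t$ and $\|tP_Ep\|$ are at most $\sqrt N/4$. Thus the shift by $tP_Ep$ retains at least the fraction $e^{-N/32}$ of the measure, and the Gaussian density of $t$ is at least $e^{-N/32}/3$. Integrating over $t$ and using (3.7), we find

$$\frac{t_0}{3}\,e^{-3N/16}\,0.95^N\le\gamma(\Gamma_N)\le\frac12(1-e^{-1})^N.$$

As $e^{3/16}(1-e^{-1})/0.95<e^{-1/5}$, it follows that $1/(8D)\le t_0\le\frac32e^{-N/5}$. This contradicts $e^{N/5}>12D$. □

We now show that one cut of small margin identifies an accurate trial point, and that Step 4 selects a point of comparable accuracy. The notation $X\lesssim Y$ means $X\le KY$, where $K$ is bounded by a fixed polynomial in $L$, $1/a$ and $b$.

**Lemma 3.5** *Let the trial points of stage $k$ be chosen in any way, and put $\delta=\delta_k$. Suppose that $\langle g_l,w_l-\bar x\rangle\le m\|g_l\|$ for some $l$ and some $m\ge0$. Then*

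$$\|x_k-\bar x\|^2+\frac{r(x_k)^2}{\delta}\lesssim\Delta:=\Omega(8L^3\delta)+\delta+\frac{m^2}{\delta}.$$

*Proof* Write $e_j=\|w_j-\bar x\|$ and $\ell_j=\langle G\bar x,w_j-\bar x\rangle$. By (3.5),

$$r(w_j)^2\le2L^2\rho_j^2+2\delta^2.\tag{3.8}$$

Using this in (2.3) with $t=8L^3\delta$ gives

$$\ell_j+ae_j^2+\frac{\rho_j^2}{4L\delta}\ge-\Delta\quad\text{for every }j.\tag{3.9}$$

*The point $w_l$.* We have $\langle Gw_l,w_l-\bar x\rangle\ge\ell_l+8ae_l^2$ and $\|Gw_l\|\le b+2e_l$. Divide the hypothesis by $\delta$ and use (3.5) to obtain

$$\frac{\rho_l^2}{L\delta}+\ell_l+8ae_l^2\le\frac{m\rho_l}{\delta}+mb+2me_l.$$

The terms on the right satisfy

$$\frac{m\rho_l}\delta\le\frac{\rho_l^2}{2L\delta}+\frac{Lm^2}{2\delta},\qquad mb\le\frac{m^2}{2\delta}+\frac{b^2\delta}2,\qquad2me_l\le ae_l^2+\frac{m^2}{a\delta}.$$

Consequently,

$$\ell_l+7ae_l^2+\frac{\rho_l^2}{2L\delta}\le\Big(L+b^2+\frac1a\Big)\Delta.\tag{3.10}$$

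In particular, $\ell_l\lesssim\Delta$. Subtracting (3.9) with $j=l$ from (3.10) gives $e_l^2+\rho_l^2/\delta\lesssim\Delta$. Therefore

$$B:=\ell_l+\Big(1+\frac1{8a}\Big)e_l^2+\frac{\rho_l^2}\delta+\Delta\lesssim\Delta.$$

*The selected point.* Write $Gw=G\bar x+(w-\bar x)-(\phi(w)-\phi(\bar x))$. For every $j$,

$$\begin{aligned}\tfrac12\langle Gw_j+Gw_l,w_j-w_l\rangle&\ge\ell_j-\ell_l+\tfrac12(e_j^2-e_l^2)-\tfrac\tau2(e_j+e_l)^2\\&\ge\ell_j-\ell_l+4ae_j^2-e_je_l-e_l^2\\&\ge\ell_j-\ell_l+2ae_j^2-\Big(1+\frac1{8a}\Big)e_l^2.\end{aligned}$$

With (3.9) and $L\ge1$, this yields

$$A_{jl}\ge ae_j^2+\frac{\rho_j^2}{2\delta}-B\quad\text{for every }j.\tag{3.11}$$

The matrix $A$ is skew-symmetric, so (3.11) implies $\max_jA_{lj}\le B$. By the choice of $j^*$,

$$A_{j^*l}\le\max_jA_{j^*j}\le\max_jA_{lj}\le B.$$

Taking $j=j^*$ in (3.11) gives $ae_{j^*}^2+\rho_{j^*}^2/(2\delta)\le2B$. Inequality (3.8) completes the proof. □

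We can now state the main theorem. Put $D=1+\|x_0-\bar x\|$. From here on, $K$ denotes a constant, possibly different at each occurrence, that is bounded by a fixed polynomial in $L$, $1/a$, $b$ and $D$. In particular, it does not depend on the dimension.

**Theorem 3.6** *Assume (A1)–(A5) and (C1)–(C3). Then the outputs $x_k$ of Algorithm 3.1 converge strongly to $\bar x=P_{Sol}\phi(\bar x)$. Whenever $2^k>5\ln(12D)$,*

$$\|x_k-\bar x\|^2+\frac{r(x_k)^2}{\delta_k}\le K\Big(\Omega(8L^3\delta_k)+\delta_k+\frac{\epsilon_k^2}{\delta_k}\Big).\tag{3.12}$$

*For the standard choice (3.2) and all $n\ge20\ln(12D)$, the following hold.*

(i) *With no further assumption,*
$$r(\hat x_n)\le K\,n^{-1/4}e^{-n/(64d)}.$$

(ii) *Under (EB),*
$$\|\hat x_n-\bar x\|\le K(1+M)\,n^{-\theta/8}e^{-\theta n/(128d)}.$$

*Both rates are linear if $d<\infty$.*

*Proof* Let $2^k>5\ln(12D)$. Apply Lemma 3.4 in $V_k$, with $N=2^k$, to the vectors $P_{V_k}g_j$ and the point $p=P_{V_k}(\bar x-x_0)$. It gives an index $l$ such that

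$$\langle g_l,w_l-\bar x\rangle=\langle P_{V_k}g_l,\zeta_l-p\rangle+\langle g_l,p-(\bar x-x_0)\rangle\le16D\epsilon_k\|g_l\|.$$

Lemma 3.5 with $m=16D\epsilon_k$ proves (3.12). The right-hand side of (3.12) tends to zero by Lemma 2.7, (C2) and (C3). Hence $x_k\to\bar x$.

Now take the standard choice and $n\ge20\ln(12D)$. The index $k$ in (3.4) satisfies $2^k>5\ln(12D)$ and

$$\epsilon_k=\delta_k\le2n^{-1/2}e^{-n/(32d)}.$$

Since $\Omega\le b^2/(4a)$, estimate (3.12) gives $r(x_k)^2\le K\delta_k$. This proves (i).

Under (EB), Lemma 2.7 and the inequalities $\theta/2\le\theta/(2-\theta)\le1$ give

$$\|x_k-\bar x\|\le K(1+M)\,\delta_k^{\theta/4}.\tag{3.13}$$

This proves (ii). □

Semialgebraicity is a familiar source of Hölder error bounds; see [7].

**Corollary 3.7** *Assume (A1)–(A5) with $H=\mathbb R^d$ and finitely many mappings $S_i$. Suppose that $C$ and the graphs of $f$ and of the $S_i$ are semialgebraic. Then, for every contraction $\phi$, the standard choice gives linear convergence of $\hat x_n$ to $\bar x$.*

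*Proof* We verify (EB), which is trivial if $b=0$. By the Tarski–Seidenberg theorem, $J$, $r$ and $Sol$ are semialgebraic. So is the nondecreasing function

$$\psi(t)=\min\big\{1,\ \inf\{r(x):\|x-\bar x\|\le b/a,\ \operatorname{dist}(x,Sol)\ge t\}\big\},\qquad t>0,$$

where $\inf\emptyset=\infty$. Compactness and Lemma 2.6 show that $\psi(t)>0$.

A semialgebraic function of one variable grows at most polynomially at infinity [6, Proposition 2.6.1]. Apply this to $s\mapsto1/\psi(1/s)$ and use the monotonicity of $\psi$. We obtain $c>0$ and $q\ge1$ such that $\psi(t)\ge ct^q$ on $(0,b/a]$. Thus (EB) holds with $\theta=1/q$. □

In infinite dimensions, the subspaces $V_k$ can exploit smoothness of the solution.

**Corollary 3.8** *Assume (A1)–(A5) and (EB). Suppose that subspaces $U_j$ with $\dim U_j=j$ and a number $c\in(0,1/16]$ are given such that $\operatorname{dist}(\bar x-x_0,U_j)=O(e^{-cj})$. Take $V_k=U_{\lceil2^{k/2}\rceil}$ and $\delta_k=\exp(-c2^{k/2})$. Then*

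$$\|\hat x_n-\bar x\|=O(e^{-c\theta\sqrt n/8}).$$

*Proof* Since $d_k\le2\cdot2^{k/2}$, we have $\epsilon_k=O(\delta_k)$. As in (3.13), it follows that $\|x_k-\bar x\|=O(\delta_k^{\theta/4})$. Now use (3.4). □

The approximation hypothesis holds, for example, if $x_0=0$ and $C\subset\{x\in\ell_2:\sum_je^{2cj}x_j^2\le1\}$.

The integrals in (3.1) are finite-dimensional and require no evaluation of the data, but they are expensive. For $2\le d<\infty$, the ellipsoid update is an explicit substitute for Step 1. Begin stage $k$ with $w_1=x_0$ and $B_1=\delta_k^{-2}I$, and set

$$p_j=\frac{B_jg_j}{\sqrt{\langle B_jg_j,g_j\rangle}},\qquad w_{j+1}=w_j-\frac{p_j}{d+1},\qquad B_{j+1}=\frac{d^2}{d^2-1}\Big(B_j-\frac{2p_jp_j^{\mathsf T}}{d+1}\Big).\tag{3.14}$$

If $g_j=0$, leave $w_j$ and $B_j$ unchanged. Each update takes $O(d^2)$ operations.

**Corollary 3.9** *Assume (A1)–(A5) and $2\le d<\infty$. Replace Step 1 by (3.14), and take $\delta_k=\exp(-2^k/(6d^2))$. Then $x_k\to\bar x$. Under (EB),*

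$$\|\hat x_n-\bar x\|=O(e^{-\theta n/(96d^2)}).$$

*Proof* Let $\mathcal E_j=\{x:\langle B_j^{-1}(x-w_j),x-w_j\rangle\le1\}$. If $g_j\ne0$, then $\mathcal E_{j+1}$ contains $\{x\in\mathcal E_j:\langle g_j,x-w_j\rangle\le0\}$, and $\operatorname{vol}\mathcal E_{j+1}\le e^{-1/(2d)}\operatorname{vol}\mathcal E_j$ [8, Lemma 2.3].

Take $k$ with $D\le1/\delta_k$, and suppose that $\langle g_j,w_j-\bar x\rangle>\delta_k\|g_j\|$ for all $j\le2^k$. Then the ball with centre $\bar x$ and radius $\delta_k$ lies in $\mathcal E_j$ for all $j\le2^k+1$. Comparing volumes gives

$$\delta_k^2\le\exp(-2^k/(2d^2))=\delta_k^3,$$

which is impossible. So Lemma 3.5 applies with $m=\delta_k$. The conclusions follow from Lemma 2.7 and (3.4), as in Theorem 3.6. □

**Remark 3.10** We compare these results with earlier work.

(i) Theorem 3.6 reaches the same limit as [15, Theorem 3.7], on the same class of problems (see Remark 2.2), and adds the estimate (3.12). Neither $c_1,c_2$ nor the $\kappa_i$ have to be known.

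(ii) Under (EB) and for $d<\infty$, accuracy $\varepsilon$ is reached after at most
$$\Big\lceil\max\Big\{20\ln(12D),\ \frac{128d}{\theta}\ln\frac{K(1+M)}{\varepsilon}\Big\}\Big\rceil$$
iterations. The method uses neither $\theta$ nor $M$.

(iii) Unlike the linear rates in [4, 14, 25, 26], this rate needs no strong pseudomonotonicity, linear regularity or weak sharpness. It does depend on $d$. Theorem 4.3 shows that this dependence is necessary.

## 4 Examples and lower bounds

**Example 4.1** Consider the Nash–Cournot bifunction used in [15, 23],

$$f(x,y)=\langle Px+Qy+q,y-x\rangle,$$

with a polyhedron $C\subset\mathbb R^d$. Assume that $Q$ is symmetric and that $Q$ and $P-Q$ are positive semidefinite. Then

$$f(x,y)+f(y,z)-f(x,z)=\langle(P-Q)(y-x),z-y\rangle,$$

so $f$ is monotone and (A1)–(A4) hold. Add finitely many semialgebraic mappings satisfying (A5), such that $Sol\ne\emptyset$. Corollary 3.7 gives linear convergence to the equilibrium selected by any contraction $\phi$. The matrix $P-Q$ may be singular, and there may be infinitely many equilibria.

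No choice of parameters gives such a rate for (1.3), apart from the case $\phi(\bar x)=\bar x$.

**Proposition 4.2** *Let $\delta_n\in(0,1)$ with $\sum\delta_n=\infty$. Suppose that $x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)u_n$ and $\|u_n-\bar x\|\le\|x_n-\bar x\|+o(\delta_n)$. If $\phi(\bar x)\ne\bar x$, then $\sum_n\|x_n-\bar x\|=\infty$.*

*Proof* We have

$$\delta_n(\phi(\bar x)-\bar x)=(x_{n+1}-\bar x)-\delta_n(\phi(x_n)-\phi(\bar x))-(1-\delta_n)(u_n-\bar x).$$

Hence $(b-o(1))\delta_n\le\|x_{n+1}-\bar x\|+\|x_n-\bar x\|$. Since $b>0$, summation proves the claim. □

The proposition applies to (1.3), because $\|u_n-\bar x\|\le\|w_n-\bar x\|$ for large $n$ by [15, (3.14) and (3.15)].

The last result applies to all deterministic methods. Its proof adapts the resisting-oracle technique of Nemirovski and Yudin [21].

**Theorem 4.3** *Let $2\le d\le\infty$ and $0<\theta\le1$, with $\theta\le1/2$ if $d=\infty$. Put $M=16$ if $\theta\le1/2$, and $M=20\sqrt d$ otherwise. Let $C=H$, $f=0$, $\phi=0$, and $S_i=I$ for $i\ge2$.*

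*Consider any deterministic method that evaluates $S_1$ at $n\ge1$ adaptively chosen points and then returns a point $\hat x$. There is a continuous single-valued $0$-demicontractive mapping $S_1$ such that (A1)–(A5) and (EB) hold, $\|\bar x\|\le1$, and*

$$\|\hat x-\bar x\|\ge\tfrac1{16}\,n^{-\theta}e^{-3\theta n/d}.$$

*Proof* We may assume that the queried points are distinct. Put

$$\nu=\min\{n,d-1\},\qquad q=\lceil n/\nu\rceil,\qquad s_j=\frac{4^{1-j}}{\nu},\qquad\sigma=\frac12\Big(\frac{s_q}8\Big)^\theta.$$

Since $q-1\le2n/d$ and $\nu\le n$, we have $\sigma\ge\frac1{16}n^{-\theta}e^{-3\theta n/d}$.

*The answers.* Fix $\nu+1$ orthonormal coordinates in $H$. In their span, start with the box

$$Q_0=[-s_1/2,s_1/2]^\nu\times[-\sigma,\sigma].$$

It lies in the unit ball. Write the number of a query $\xi_t$ as $t=(j-1)\nu+i$ with $1\le i\le\nu$. The $i$th side of $Q_{t-1}$ has length $s_j$. One of its two end quarters is at distance at least $s_j/4$ from the $i$th coordinate of $\xi_t$. Replace the side by that quarter to obtain $Q_t$, and give the answer $P_{Q_t}\xi_t$. Then

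$$\operatorname{dist}(\xi_t,Q_t)\ge s_j/4,\qquad\operatorname{diam}Q_t\le\sqrt\nu\,s_j+2\sigma.$$

The last side is never shortened. Hence some $p\in Q_n$ satisfies $\|\hat x-p\|\ge\sigma$.

*The mapping.* Choose pairwise disjoint closed balls $O_t$ with centres $\xi_t$ and positive radii at most $s_q/8$. Let $\chi_t:O_t\to[0,1]$ be continuous, equal to 1 at the centre and to 0 on the boundary. Define

$$S_1x=\begin{cases}p+\chi_t(x)(P_{Q_t}x-p),&x\in O_t,\\ p,&x\notin\bigcup_tO_t.\end{cases}$$

This mapping is continuous and agrees with all the answers. Since $p\in Q_t$ for every $t$, it satisfies $\|S_1x-p\|\le\|x-p\|$.

Write $\varrho=\|x-S_1x\|$. Outside the balls, $\varrho=\|x-p\|$. On $O_t$ we have $S_1x\in Q_t$, so $\varrho\ge\operatorname{dist}(x,Q_t)\ge s_j/8\ge s_q/8$. Hence $F(S_1)=\{p\}$ and $I-S_1$ is demiclosed at zero. Thus (A1)–(A5) hold, and $\bar x=p$.

*The error bound.* Here $r(x)=\frac12\min\{1,\varrho\}$ and $b/a=8\|p\|\le8$. If $\varrho>1$, then (EB) holds at $x$ because $M\ge16$. If $\varrho\le1$ and $x$ is outside the balls, then $\|x-p\|=2r(x)\le Mr(x)^\theta$.

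It remains to consider $x\in O_t$ with $\varrho\le1$. Since $2\sigma\le\varrho^\theta$,

$$\|x-p\|\le\varrho+\operatorname{diam}Q_t\le2\varrho^\theta+\sqrt\nu\,s_j.$$

If $\theta\le1/2$, then $\sqrt\nu\,s_j\le\sqrt{s_j}\le3\varrho^\theta$. Otherwise, $\sqrt\nu\,s_j\le8\sqrt d\,\varrho^\theta$. As $\varrho^\theta\le2r(x)^\theta$, (EB) follows in both cases. □

For the problems in Theorem 4.3, with $x_0=0$ and fixed $\lambda_1,\mu$, the constant $K$ of Theorem 3.6 is uniformly bounded. Hence, for $2\le d<\infty$, the exponent $\theta/(128d)$ in Theorem 3.6(ii) is optimal up to an absolute factor. The theorem also shows that no uniform linear rate holds under (EB) alone when $d=\infty$ and $\theta\le1/2$. We do not claim that the polynomial factors in Theorem 3.6 are optimal.

## 5 Conclusion

We have combined the subgradient extragradient step with a cutting-plane extrapolation and a pairwise selection rule. Under (A1)–(A5), the outputs converge strongly to the viscosity solution in every real Hilbert space. In finite dimensions their residuals decrease linearly. Under a Hölder error bound, the distance to the solution then decreases linearly too, with an exponent of optimal order. This includes semialgebraic problems with finitely many mappings. The rates count evaluations of the data. An ellipsoid version with explicit updates retains linear convergence, with $d^2$ in place of $d$ in the exponent.
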